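\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{counterexample}{Counterexample}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{Functional Registration Near Rank One:\\
Spectral Gap, Sharp Rates, and Equivariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomly warped functional data are identifiable when the latent process has rank
one. We determine how accurately $n$ fully observed curves can be registered when
the process is only close to rank one, with second eigenvalue of order $\eta^2$
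relative to the first. We assume that the leading eigenfunction is near a fixed
smooth, non-monotone function with nondegenerate interior critical points, not all
at height zero; that the leading score has a bounded fourth moment; that the
$s$-H\"older norm of the remainder has a bounded second moment; and that the warps
are uniformly bi-Lipschitz, centred at the identity, and independent of the
process. Put $\gamma=\max(s,2)$ and $\theta=(2\gamma-2)/(2\gamma+1)$. The minimax
sup-norm error is of order $n^{-1/2}+\eta^{\theta}$ for the warps (discounting
curves of small amplitude) and $n^{-1/2}+\eta^{2\theta}$ for the eigenfunction. The
lower bounds already hold in rank two. For $s\ge2$, both rates are attained by a
variant of local variation registration that needs only the number of extrema. For
$s<2$, every procedure that exactly aligns curves of the same shape is suboptimal:
the best warp error of such a procedure is of order $n^{-1/2}+\eta^{2s/(3s+4)}$.
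\end{abstract}

\tableofcontents

\section{Background and Contributions}

\subsection*{Background}

In the registration problem one observes independent copies of
$\widetilde X=X\circ T^{-1}$. Here $X$ is a random function on $[0,1]$, and the warp
$T$ is a random increasing homeomorphism with $E(T)=\Id$. The aim is to recover the
warps and the main features of $X$. Chakraborty and Panaretos \cite{CP} proved that
this is possible when $X=\xi\phi$ has rank one, and showed by counterexamples that
it can fail in rank two; see also \cite{KR,WK}. Their estimator matches the curves
by their normalised cumulative variation, and involves no tuning.

Real data are at best nearly of rank one. For this case, Theorem 6 of \cite{CP}
bounds the asymptotic error of their estimator in terms of
$\eta=(\lambda_2/\lambda_1)^{1/2}$, where $\lambda_1\ge\lambda_2$ are the leading
eigenvalues. In a smooth rank two model whose leading eigenfunction has a
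nondegenerate peak, the bound is of order $\eta^{\alpha}$ for $T^{-1}$ and
$\eta^{\alpha^2}$ for $T$, for any $\alpha<1/2$. Tang and M\"uller \cite{TM} also
analyse a particular estimator under small amplitude perturbations. These upper
bounds leave open how much of the error is caused by the loss of identifiability,
and how much by the method.

Related work concerns the bias of specific template estimators. Fr\'echet means can
be inconsistent in deformable models \cite{BC}, and for isometric group actions in
finite dimension their bias is quadratic in the noise level \cite{MHP}. We know of
no earlier lower bound in terms of the spectral gap that applies to all
registration procedures.

\subsection*{Our Contributions}

We work with complete observations in the regime of Definition \ref{def:model}.
Its main requirements are a non-monotone template with nondegenerate extrema,
independent bi-Lipschitz warps, and a remainder of H\"older smoothness $s$. We show
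that the optimal errors are of order $n^{-1/2}$ plus the following terms.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|cc}
 & 0<s<2 & s\ge2\\ \hline
\text{leading eigenfunction} & \eta^{4/5} & \eta^{(4s-4)/(2s+1)}\\
\text{warps} & \eta^{2/5} & \eta^{(2s-2)/(2s+1)}\\
\text{warps, equivariant procedures} & \eta^{2s/(3s+4)} & \eta^{(2s-2)/(2s+1)}
\end{array}
\]
\begin{enumerate}
\item We prove the lower bounds by two counterexamples (Section \ref{sec:lower}).
The first consists of a rank one and a rank two model that generate identical data.

\item We construct estimators that attain every entry (Sections \ref{sec:method}
and \ref{sec:theory}). The unavoidable error in the eigenfunction is the
\emph{square} of the unavoidable error in the warps.

\item Under a fixed smooth perturbation of size $\eta$, our estimator has
asymptotic errors $O(\eta)$ for the warps and $O(\eta^2)$ for the eigenfunction. We
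give such a model in which the warp error of the estimator of \cite{CP} is at least
of order $\sqrt\eta$.

\item We find exactly when equivariance, the property of perfectly aligning curves
of the same shape, is compatible with optimal warp estimation. This happens if and
only if $s\ge2$.
\end{enumerate}

Several ingredients are borrowed. Matching extrema is landmark registration
\cite{KG}. Averaging points of equal phase on the graphs goes back to \cite{LM};
see also \cite{DLM,CP}. Maximal alternating sums appear as reparametrisation
invariants in \cite{FL}. Our first counterexample is a localised form of
Counterexample 1 of \cite{CP}. The exponent $(2s-2)/(2s+1)$ is familiar from
locating a peak under noise of level $\eta$ (see, e.g., \cite{Mu}), although here
the obstruction is exact equality of laws and persists for infinite samples.

\section{Near-Identifiability and Counterexamples}\label{sec:lower}

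We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the norm and inner product of
$L_2[0,1]$. For $s>0$ and $m=\lceil s\rceil-1$, the norm $\|f\|_{C^s}$ is the sum of
$\|f\|_\infty,\dots,\|f^{(m)}\|_\infty$ and the $(s-m)$-H\"older seminorm of
$f^{(m)}$. Throughout,
\[
\gamma=\max(s,2),\qquad \theta=\frac{2\gamma-2}{2\gamma+1}.
\]

Fix $\phi_0\in C^\infty[0,1]$ with $\|\phi_0\|=1$. Suppose that $\phi_0'$ has
$k-1\ge1$ zeros, all simple and in $(0,1)$, and that $\phi_0$ is nonzero at one of
them at least. We choose the sign so that $\phi_0'(0)>0$. The class of templates is
\[
\mathscr F=\{\phi:\ \|\phi\|=1,\ \|\phi-\phi_0\|_{C^\gamma}\le\rho\},
\]
where $\rho>0$ is fixed and sufficiently small. Each $\phi\in\mathscr F$ then has
exactly $k-1$ critical points $c_1<\dots<c_{k-1}$, its \emph{turning points}. Put
$c_0=0$ and $c_k=1$, and call $[c_{j-1},c_j]$ the $j$th \emph{lap}. If $d(x)$ is the
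distance from $x$ to the nearest turning point, then
\begin{equation}\label{eq:slope}
C^{-1}d(x)\le|\phi'(x)|\le C\,d(x).
\end{equation}
Constants $C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on
$\phi_0,\rho,s$ and a fixed $L\ge2$.

\begin{definition}[Nearly Identifiable Regime]\label{def:model}
The class $\mathscr M(s,\eta)$ consists of the models
$\widetilde X=X\circ T^{-1}$ with $X=\xi\phi+\eps$, where:
\begin{itemize}
\item[(N1)] $\phi\in\mathscr F$, $\frac12\le E\xi^2\le2$ and $E\xi^4\le L$. The
process $\eps$ is continuous, $\ip{\eps}{\phi}=0$, and $E(\xi\ip{\eps}{g})=0$ for all
$g\in L_2[0,1]$.
\item[(N2)] $T$ is a $C^1$ warp independent of $(\xi,\eps)$, with $E(T)=\Id$ and
$L^{-1}\le T'\le L$.
\item[(N3)] $E\ip{\eps}{g}^2\le\eta^2\|g\|^2$ for all $g\in L_2[0,1]$.
\item[(N4)] $E\|\eps\|_{C^s}^2\le L$.
\end{itemize}
\end{definition}

For small $\eta$, (N1) and (N3) say that $E(X\otimes X)$ has leading eigenfunction
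$\phi$, with $\lambda_1\asymp1$ and $\lambda_2\le\eta^2$. This operator is the
covariance when $X$ is centred, as it is in all our counterexamples. The rank of
$X$ is unrestricted. Given i.i.d.\ curves $\widetilde X_1,\dots,\widetilde X_n$, we
measure errors by
\[
R_T=\max_{i\le n}E\big\{(|\xi_i|\wedge1)\,\|\widehat T_i-T_i\|_\infty\big\},
\qquad
R_\phi=E\big\{\|\widehat\phi-\phi\|_\infty\wedge1\big\}.
\]
The weight $|\xi_i|\wedge1$ discounts curves in which the template is almost
absent. In the counterexamples $|\xi_i|$ is close to $1$, so the lower bounds hold
without the weight too.

\begin{definition}[Equivariance]
A procedure is \emph{equivariant} if $\widehat T_j=g\circ\widehat T_i$ whenever
$\widetilde X_j=\widetilde X_i\circ g^{-1}$ for an increasing homeomorphism $g$ of
$[0,1]$.
\end{definition}

The estimator of \cite{CP} is equivariant. The same principle motivates
registration by warp-invariant metrics \cite{SW}.

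\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $s>0$, $n\ge2$, and let $\eta$ be sufficiently small. Every procedure satisfies
\[
\sup_{\mathscr M(s,\eta)}R_T\ge C^{-1}(n^{-1/2}+\eta^\theta),\qquad
\sup_{\mathscr M(s,\eta)}R_\phi\ge C^{-1}(n^{-1/2}+\eta^{2\theta}),
\]
even if the suprema are restricted to processes of rank at most two. If $s<2$,
every equivariant procedure also satisfies
$\sup_{\mathscr M(s,\eta)}R_T\ge C^{-1}\eta^{2s/(3s+4)}$.
\end{theorem}

All proofs are in the Appendix. The terms in $\eta$ come from the following
constructions. In both, $\zeta$ and $\iota$ are independent uniform signs and
$\kappa>0$ is a small constant.

\begin{counterexample}[A moving peak]\label{ce:1}
Let $\psi$ be smooth, with values in $[0,1]$, supported in $[-1,1]$ and equal to $1$
on $[-\frac12,\frac12]$. Let $c_1$ be the first peak of $\phi_0$, and put
\[
h=\eta^{2/(2\gamma+1)},\quad b=\kappa h^{\gamma-1}=\kappa\eta^\theta,\quad
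T_\pm(x)=x\pm b\,\psi\Big(\frac{x-c_1}{h}\Big),\quad f_\pm=\phi_0\circ T_\pm^{-1}.
\]
Model A has $X=\zeta\phi_0$ and $T=T_\iota$. Model B has $X=\zeta f_\iota$ and
$T=\Id$. They generate the same data, but their warps differ by $b$. In Model B the
leading eigenfunction averages two displaced peaks, so its value at $c_1$ is lower
by an amount of order $b^2$.
\end{counterexample}

\begin{counterexample}[A false peak]\label{ce:2}
Let $s<2$ and $\ell=\eta^{2s/(3s+4)}$. At a random position, at distance about
$\kappa\ell$ from $c_1$, insert into $\phi_0$ a narrow oscillation that reaches the
height $\phi_0(c_1)$. The resulting curves all have twin peaks, and can be made exact
warps of one another. The true peak is the first twin in some curves and the second
in others. An equivariant procedure therefore matches a true peak with a false one,
even when there is no warping at all.
\end{counterexample}

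\section{Methodology}\label{sec:method}

\subsection{Lapwise Variation}\label{sec:lapwise}

If variation is normalised over all of $[0,1]$, a change of size $\eta$ in the
height of one lap shifts the cumulative variation at a peak by order $\eta$. Since
the curve is flat there, this costs order $\sqrt\eta$ in time. We therefore
normalise each lap separately. For continuous $w$, put
\[
V(w)=\max_{0=t_0\le t_1\le\dots\le t_k=1}\ \sum_{j=1}^k(-1)^{j-1}\{w(t_j)-w(t_{j-1})\},
\qquad S(w)=\max\{V(w),V(-w)\}.
\]
Let $w^+=w$ if $V(w)\ge V(-w)$, and $w^+=-w$ otherwise. The \emph{landmarks}
$t_0,\dots,t_k$ of $w$ form the lexicographically smallest maximiser in $V(w^+)$.

Let $y_w:[0,k]\to\mathbb R$ interpolate the values $y_w(j)=w^+(t_j)$ linearly. Put
$q_w(j)=t_j$. For $j-1<u<j$, let $q_w(u)$ be the first time in $[t_{j-1},t_j]$ at
which $w^+$ equals $y_w(u)$. Then $q_w$ is nondecreasing, $w^+\circ q_w=y_w$, and
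every increasing homeomorphism $g$ satisfies
\begin{equation}\label{eq:equiv}
S(w\circ g^{-1})=S(w),\qquad y_{w\circ g^{-1}}=y_w,\qquad
q_{w\circ g^{-1}}=g\circ q_w .
\end{equation}
For $\phi\in\mathscr F$ the landmarks are the $c_j$, and $q_\phi:[0,k]\to[0,1]$ is a
homeomorphism.

\begin{lemma}[Stability of Lapwise Variation]\label{lem:det}
There is $A_0>0$ with the following property. Let $\phi\in\mathscr F$ and
$A\le A_0$, and let $w=\phi+e$, where $e$ is continuous and
\begin{equation}\label{eq:A}
\|e\|_\infty\le A,\qquad |e(t)-e(c_j)|\le A(A+|t-c_j|)\quad(t\in[0,1],\ 0<j<k).
\end{equation}
Then $V(w)>V(-w)$, $\|q_w-q_\phi\|_\infty\le CA$, and $|w(t_j)-w(c_j)|\le CA^2$ for
all $j$.
\end{lemma}

Write $S_i,q_i,y_i$ for the quantities computed from $\widetilde X_i$. The
\emph{lapwise estimator} is defined as follows.
\begin{itemize}
\item[Step 1:] Set $\widehat Q=\sum_iS_i^2q_i\big/\sum_iS_i^2$ and
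$\widehat Q^-(x)=\inf\{u\in[0,k]:\widehat Q(u)\ge x\}$.
\item[Step 2:] Estimate the warps by $\widehat T_i=q_i\circ\widehat Q^-$.
\item[Step 3:] Set $\widehat Y=n^{-1}\sum_iS_iy_i$, and let $\widehat\phi$ be
$\widehat Y\circ\widehat Q^-$ normalised to unit norm.
\end{itemize}
Any fixed default may be used when a denominator vanishes. The maps $\widehat T_i$
are nondecreasing but may have jumps. The procedure uses only $k$, and it is
equivariant by \eqref{eq:equiv}.

\subsection{Rough Curves}\label{sec:rough}

For $s<2$, Theorem \ref{thm:lower} calls for a procedure that is not equivariant.
Ours smooths in observed time, and uses knowledge of $\eta$ and $\mathscr F$. Put
$\ell=\eta^{2/5}$.

\begin{itemize}
\item[Step $1^*$:] Average $\widetilde X_i$ over $\lceil1/\ell\rceil$ equal bins.
Interpolate linearly between the bin centres, and extend by constants to the ends,
to obtain $W_i$. Estimate the warps by applying Steps 1 and 2 to the $W_i$.
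\end{itemize}

To estimate the template we need finer bins where it is steep. Fix an index $j_*$
such that $\phi_0$ is nonzero at its $j_*$th turning point, and let $\sigma_*$ be its
sign there. For the next two steps, rescale each template so that
$\phi(c_{j_*})=\sigma_*$, and rescale $\xi$ inversely. Let $t_{ij}$ be the landmarks
of $W_i$, and put $\widehat\xi_i=\sigma_*W_i(t_{ij_*})$. Fix a smooth distribution
function $\Gamma$ whose density is symmetric and supported in $[-1,1]$, and a large
constant $K$.

\begin{itemize}
\item[Step $2^*$:] For dyadic $r\in[K\ell,1]$, let $W_i^r$ be the step function of
averages of $\widetilde X_i$ over $\lceil r/\ell^2\rceil$ equal bins. For
$1\le j\le k$ and $y\in\mathbb R$, compute the smoothed crossing time
\[
H_{ijr}(y)=t_{i,j-1}+\int_{t_{i,j-1}}^{t_{ij}}
\Gamma\Big((-1)^{j-1}\frac{y-W_i^r(t)/\widehat\xi_i}{\ell r}\Big)\,dt .
\]
Set $\widehat H_{jr}=\sum_i\widehat\xi_i^2H_{ijr}/\sum_i\widehat\xi_i^2$. For
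$0\le j\le k$, set
$\widehat v_j=\sum_i\widehat\xi_iW_i(t_{ij})/\sum_i\widehat\xi_i^2$.
\end{itemize}

For a template $\chi$, let $v_0^\chi,\dots,v_k^\chi$ be its values at the ends of its
laps, and let $x_j^\chi$ be the inverse of its restriction to lap $j$. Call $(j,r,y)$
\emph{admissible} for $\chi$ if $y$ is in the range of lap $j$, at distance more than
$r^2$ from the value at any end of that lap which is a turning point, and more than
$\ell$ from the value at any end which is $0$ or $1$.

\begin{itemize}
\item[Step $3^*$:] Minimise, over the rescaled templates $\chi$,
\[
\Delta(\chi)=\sup_{\text{admissible}}r\,|\widehat H_{jr}(y)-x_j^\chi(y)|
+\sum_{0<j<k}|\widehat v_j-v_j^\chi|+\sum_{j\in\{0,k\}}|\widehat v_j-v_j^\chi|^2,
\]
and normalise the minimiser to obtain $\widehat\phi$.
\end{itemize}
The criterion is lower semicontinuous on a compact set of continuously
differentiable functions, so a measurable minimiser exists.

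\section{Asymptotic Theory}\label{sec:theory}

The behaviour of the lapwise estimator is governed by the slopes of the chords of
$\eps$. Define
\[
M_x=\sup_{t\ne x}\frac{|\eps(t)-\eps(x)|}{|t-x|},\qquad
\delta^2=\sup_{x\in[0,1]}E\{\eps(x)^2+M_x^2\}.
\]
For differentiable paths, $\delta^2\le E(\|\eps\|_\infty^2+\|\eps'\|_\infty^2)$.

\begin{theorem}[Lapwise Estimator]\label{thm:smooth}
Under (N1) and (N2), the lapwise estimator satisfies
\[
R_T\le C(n^{-1/2}+\delta),\qquad R_\phi\le C(n^{-1/2}+\delta^2).
\]
Moreover, on $\mathscr M(s,\eta)$ with $0<\eta\le1$:
\begin{itemize}
\item[(a)] if $s\ge2$, then $\delta\le C\eta^\theta$;
\item[(b)] if $s<2$, then $R_T\le C(n^{-1/2}+\eta^{2s/(3s+4)})$.
\end{itemize}
\end{theorem}

\begin{theorem}[Rough Curves]\label{thm:rough}
Assume (N1)--(N3), with no smoothness condition on $\eps$. For sufficiently small
$\eta>0$, the estimators of Section \ref{sec:rough} satisfy
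\[
R_T\le C(n^{-1/2}+\eta^{2/5}),\qquad R_\phi\le C(n^{-1/2}+\eta^{4/5}).
\]
\end{theorem}

Together with Theorem \ref{thm:lower}, these results give the rates announced above.

\begin{corollary}[Minimax Rates]
For $s>0$, $n\ge2$ and sufficiently small $\eta>0$,
\[
\inf\sup_{\mathscr M(s,\eta)}R_T\asymp n^{-1/2}+\eta^\theta,\qquad
\inf\sup_{\mathscr M(s,\eta)}R_\phi\asymp n^{-1/2}+\eta^{2\theta},
\]
where the infima are over all procedures. Restricting to equivariant procedures
leaves the first rate unchanged if $s\ge2$, and changes it to
$n^{-1/2}+\eta^{2s/(3s+4)}$ if $s<2$.
\end{corollary}

A sharper analysis of the original local variation estimator could not give
Theorem \ref{thm:smooth}.

\begin{proposition}[Global Normalisation]\label{prop:lv}
There is a smooth unit-norm $\phi_2\perp\phi_0$ such that, in the model
$X=\zeta(\phi_0+\iota\eta\phi_2)$, $T=\Id$, the estimator of \cite{CP} has
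$R_T\ge C^{-1}\sqrt\eta$ for all $n\ge2$ and all small $\eta$. In this model
$\delta\le C\eta$.
\end{proposition}

\begin{remark}\leavevmode
\begin{description}
\item[\normalfont\emph{Parametric rate.}] The template is estimated at rate
$n^{-1/2}$ as soon as $\delta=O(n^{-1/4})$. The powers $\delta$ and $\delta^2$ in
Theorem \ref{thm:smooth} are optimal, since Model B of Counterexample \ref{ce:1} has
$\delta\le Cb$.
\item[\normalfont\emph{The mean.}] The upper bounds do not use $\ip{\eps}{\phi}=0$.
With $\xi$ constant, they apply to the normalised mean of a process of small
variance, which is the setting of \cite{TM}.
\item[\normalfont\emph{Scope.}] We take $k$ as known. Monotone templates,
degenerate critical points and discrete observation are not covered.
\end{description}
\end{remark}

\appendix
\section{Proofs of Formal Statements}

\subsection{Lower Bounds}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
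It suffices to obtain each term separately.

\emph{The terms $\eta^\theta$ and $\eta^{2\theta}$.} Consider Counterexample
\ref{ce:1}. Since $b\le\kappa h$, Model A lies in $\mathscr M(s,\eta)$ for small
$\kappa$. We check that Model B does too. By the inverse function theorem,
$T_\pm^{-1}(c_1+hz)=c_1+hz+b\Psi_\pm(z)$, where $\Psi_\pm$ is supported in $[-1,1]$
and each of its derivatives is bounded uniformly in $h$ and small $\kappa$. Hence
\[
(f_\pm-\phi_0)(c_1+hz)=bh\,\Psi_\pm(z)\int_0^1
h^{-1}\phi_0'\big(c_1+hz+ub\Psi_\pm(z)\big)\,du .
\]
As $\phi_0'(c_1)=0$, the factor multiplying $bh$ and each of its $z$-derivatives are
uniformly bounded. It follows that
\begin{equation}\label{eq:fpm}
\begin{gathered}
\|f_\pm-\phi_0\|_\infty\le Cbh,\qquad \|f_\pm'-\phi_0'\|_\infty\le Cb,\\
\|f_\pm-\phi_0\|_{C^\gamma}\le C\kappa,\qquad
\|f_\pm-\phi_0\|\le Cbh^{3/2}=C\kappa\eta .
\end{gathered}
\end{equation}

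Put $\bar f=(f_++f_-)/2$ and $e=(f_+-f_-)/2$. The covariance in Model B is
$\bar f\otimes\bar f+e\otimes e$. Its trace is $\frac12\int\phi_0^2(T_+'+T_-')=1$. So
$\lambda_1\ge\|\bar f\|^2=1-\|e\|^2$, and $\lambda_2\le\|e\|^2\le\eta^2$ for small
$\kappa$. The leading eigenfunction $\phi_B$ satisfies
\[
\lambda_1\phi_B=\ip{\bar f}{\phi_B}\bar f+\ip{e}{\phi_B}e,\qquad
\lambda_1=\ip{\bar f}{\phi_B}^2+\ip{e}{\phi_B}^2 .
\]
With the appropriate sign, this gives
\begin{equation}\label{eq:phiB}
\phi_B=\{1+O(\|e\|^2)\}\bar f+O(\|e\|)\,e ,
\end{equation}
with scalar coefficients. Take $\xi=\ip{X}{\phi_B}$ and $\eps=X-\xi\phi_B$. By
\eqref{eq:fpm} and \eqref{eq:phiB}, we have $|\xi|=1+O(\kappa\eta)$,
$\|\phi_B-\phi_0\|_{C^\gamma}+\|\eps\|_{C^\gamma}\le C\kappa$, and $\delta\le Cb$. The
orthogonality conditions in (N1) hold because $\phi_B$ is an eigenfunction. Thus
Model B is in $\mathscr M(s,\eta)$ for small $\kappa$.

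Now $\bar f(c_1)=\frac12\{\phi_0(c_1-b)+\phi_0(c_1+b)\}\le\phi_0(c_1)-b^2/C$, whereas
$\|\phi_B-\bar f\|_\infty\le Cb^2h^{5/2}$. For small $\eta$, therefore,
$\|\phi_B-\phi_0\|_\infty\ge b^2/C$. Also $\|T_\pm-\Id\|_\infty=b$. The two models
produce the same data from the same signs, so the triangle inequality gives both
bounds.

\emph{The term $n^{-1/2}$.} Let $\psi_1\ne0$ be smooth and supported inside one lap,
with $\|\psi_1'\|_\infty\le1/4$. Give the maps $U_\pm=\Id\pm\psi_1$ probabilities
$(1\pm p)/2$, so that their mean is $m_p=\Id+p\psi_1$. For small $p$, the rank one
model with $X=\zeta\phi_0\circ m_p^{-1}$ and $T=U_\pm\circ m_p^{-1}$ lies in
$\mathscr M(s,\eta)$. It generates the curves $\zeta\phi_0\circ U_\pm^{-1}$, and its
template is
\[
\phi_0-p\{\phi_0'\psi_1-\ip{\phi_0'\psi_1}{\phi_0}\phi_0\}+O(p^2).
\]
The function in braces is nonzero. Compare $p=0$ with $p=\kappa n^{-1/2}$. The
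templates differ by at least $p/C$, and so do the two warps associated with any
given observed curve. For small $\kappa$, the laws of the $n$ signs are within $1/2$
in total variation. Le Cam's two-point argument gives both bounds.

\emph{Equivariant procedures.} We make Counterexample \ref{ce:2} precise. Put
$H=\ell^{2/s}\le\ell$, so that $\eta^2=\ell^3H^2$. Put $a=\kappa\ell$ and $b=\kappa H$.
Place $N=\lfloor a/b\rfloor$ non-overlapping slots of length $b$ in each of
$[c_1-2a,c_1-a]$ and $[c_1+a,c_1+2a]$. Let $m=\phi_0(c_1)$, and choose $D\le Ca^2$
larger than the maximum of $m-\phi_0$ over the slots.

For a slot $I$, modify $\phi_0$ inside $I$ as follows. First compose it with a
smooth nondecreasing map that is the identity outside $I$, constant on the middle
third of $I$, and strictly increasing elsewhere. This creates a plateau. Replace the
plateau by three consecutive smooth, strictly monotone steps that start and end at
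its height. If $I$ is to the right of $c_1$, the steps visit $m-D$ and then $m$. If
$I$ is to the left, they visit $m$ and then $m-D$. Using rescaled copies of fixed
functions, we obtain a curve $\phi_0+e_I$ with $e_I$ supported in $I$ and
$\|e_I^{(j)}\|_\infty\le Ca^2b^{-j}$ for $j\le2$.

Fix a smooth $\psi_2$ supported in the interior of a lap, with
$\ip{\psi_2}{\phi_0}=1$, and put $e_I^\circ=e_I-\ip{e_I}{\phi_0}\psi_2$. The coefficient
of $\psi_2$ is $O(a^2b)$, so for small $\eta$ this correction creates no extrema and
changes no extreme values. All the curves $\phi_0+e_I^\circ$ are piecewise strictly
monotone with the same sequence of end and turning values. They are therefore warps
of one another.

Let $T=\Id$ and $X=\zeta(\phi_0+\iota e_I^\circ)$, with $I$ uniform over the $2N$ slots
and independent of the signs. Then (N1) and (N2) hold with $\xi=\zeta$. Further,
$\|e_I^\circ\|_{C^s}\le Ca^2b^{-s}=C\kappa^{2-s}$. Since the slots do not overlap,
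\[
E\ip{e_I^\circ}{g}^2\le C\big(N^{-1}a^4b+a^4b^2\big)\|g\|^2
\le C\kappa^5\eta^2\|g\|^2 .
\]
So the model is in $\mathscr M(s,\eta)$ for small $\kappa$.

With probability $1/32$, we have $\zeta_1=\zeta_2$ and $\iota_1=\iota_2=1$, the first
curve has a right slot, and the second has a left slot. On this event
$\widetilde X_2=\widetilde X_1\circ g^{-1}$, where $g$ matches the first peaks, so
$g(c_1)\le c_1-a$. Put $x=c_1-a/2$. Either $\widehat T_1(x)\ge c_1$, or
$\widehat T_2(x)=g(\widehat T_1(x))\le c_1-a$. One of the two errors is at least $a/2$,
so $R_T\ge a/128$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lv}]
Choose a smooth unit-norm $\phi_2\perp\phi_0$ supported in $[0,c_1/2]$, with
$\phi_2(0)\ne0$. For small $\eta$, the curves $w_\pm=\phi_0\pm\eta\phi_2$ have the same
laps as $\phi_0$. Put $F_\pm(t)=\int_0^t|w_\pm'|/\int_0^1|w_\pm'|$. The estimator of
\cite{CP} is $\widehat T_i=F_{\iota_i}^{-1}\circ\widehat F$, where $\widehat F$ is a
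homeomorphism common to all curves.

Let $a$ be the height of the first lap of $\phi_0$, and let $v>a$ be its total
variation. Then $F_\pm(c_1)=(a\mp\eta\phi_2(0))/(v\mp\eta\phi_2(0))$, and these two
numbers differ by at least $\eta/C$. But $|F_-(t)-F_-(c_1)|\le C(t-c_1)^2$. Hence
$F_+^{-1}$ and $F_-^{-1}$ differ by at least $\sqrt\eta/C$ at the point $F_+(c_1)$. So
$\|\widehat T_1-\widehat T_2\|_\infty\ge\sqrt\eta/C$ whenever $\iota_1\ne\iota_2$, although
both true warps are the identity. The bound on $\delta$ is immediate.
\end{proof}

\subsection{Preliminary Estimates}

On each lap $d$ is concave. Its maximum between two points $x,t$ of the lap is at
least $\max\{d(x),|t-x|/2\}$. Integrating \eqref{eq:slope} therefore gives
\begin{equation}\label{eq:growth}
|\phi(t)-\phi(x)|\ge C^{-1}|t-x|\,\{d(x)+|t-x|\}\qquad(x,t\text{ in the same lap}).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:det}]
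The alternating sum for $\phi_0$ equals its total variation only when the $t_j$ are
the ends of its laps. The sum for $-\phi_0$ never does. Both sums are $2k$-Lipschitz
in the function, for the sup-norm. By compactness, if $\rho$ and $A_0$ are small, then
$V(w)>V(-w)$ and the landmarks $t_1,\dots,t_{k-1}$ of $w$ lie in small disjoint
neighbourhoods of $c_1,\dots,c_{k-1}$.

Suppose $c_j$ is a maximum; minima are symmetric. Replacing $t_j$ by $c_j$ cannot
increase the alternating sum, so $w(t_j)\ge w(c_j)$. Therefore
\[
C^{-1}|t_j-c_j|^2\le\phi(c_j)-\phi(t_j)\le e(t_j)-e(c_j)\le A(A+|t_j-c_j|).
\]
This yields $|t_j-c_j|\le CA$ and $|w(t_j)-w(c_j)|\le CA^2$.

Now let $u\in[j-1,j]$, $x=q_\phi(u)$ and $t=q_w(u)$. Let $c_l$, with $l\in\{j-1,j\}$,
be a turning point nearest to $x$. The lap heights are bounded below, so
$|u-l|\le C|\phi(x)-\phi(c_l)|\le Cd(x)^2$. On $[j-1,j]$ the function $y_w-y_\phi$ is
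affine with slope $O(A)$, and its value at $l$ is $e(c_l)+O(A^2)$. Hence
\[
|\phi(t)-\phi(x)|=|y_w(u)-y_\phi(u)-e(t)|\le CA\{A+d(x)+|t-x|\}.
\]
Let $t'$ be the point of lap $j$ nearest to $t$. If $t'\ne t$, then $t'$ is a turning
point, $|t-t'|\le CA$, and $|\phi(t)-\phi(t')|\le CA^2$. With $z=|t'-x|$,
\eqref{eq:growth} now gives $z\{d(x)+z\}\le CA\{A+d(x)+z\}$. If $z\ge A$, the right
side is at most $2CA\{d(x)+z\}$. In either case $z\le CA$.
\end{proof}

\begin{lemma}[Size of the Remainder]\label{lem:noise}
Assume (N1)--(N3), with $0<\eta\le1$.
\begin{itemize}
\item[(a)] Under (N4) with $s\ge2$, we have $\delta\le C\eta^\theta$.
\item[(b)] Under (N4) with $s<2$, put $\ell=\eta^{2s/(3s+4)}$. Then
$|\eps|\le M\ell(\ell+d)$ on $[0,1]$, where $EM^2\le C$.
\item[(c)] Put $\ell=\eta^{2/5}$, and let $W$ be the smoothed curve of Step $1^*$. Then
$|W\circ T-\xi\phi|\le M\ell(\ell+d)$ on $[0,1]$, where $EM^2\le C$.
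\end{itemize}
\end{lemma}

\begin{proof}
Let $I\subset[0,1]$ be an interval of length $H$, and let $\Pi_I$ be the $L_2(I)$
projection onto polynomials of degree less than $s$. By (N3),
$E\|\Pi_I\eps\|^2\le C\eta^2$. On $I$, the function $\eps$ is within
$CH^s\|\eps\|_{C^s}$ of a Taylor polynomial. Equivalence of norms on polynomials gives
\begin{equation}\label{eq:local}
\sup_I|\eps|\le C\big(H^{-1/2}\|\Pi_I\eps\|+H^s\|\eps\|_{C^s}\big).
\end{equation}
If $s>1$, the same bound holds for $H\sup_I|\eps'|$.

(a) Take $H=h=\eta^{2/(2s+1)}$, so that $E\sup_I(|\eps|+h|\eps'|)^2\le Ch^{2s}$. For
$|t-x|\le h$, bound the chord slope by the derivative. For $jh\le|t-x|\le(j+1)h$ with
$j\ge1$, bound it by $(|\eps(t)|+|\eps(x)|)/(jh)$. Summing squares gives
$EM_x^2\le Ch^{2s-2}(1+\sum_jj^{-2})$. Finally, $h^{s-1}=\eta^\theta$.

(b) Take $H=\ell^{2/s}$. Cover an interval $J$ of length $\ell$ by
$\lceil\ell/H\rceil$ intervals of length $H$. By \eqref{eq:local},
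$E\sup_J\eps^2\le C(\ell\eta^2H^{-2}+H^{2s})\le C\ell^4$. Each set
$\{j\ell\le d<(j+1)\ell\}$ is covered by a bounded number of such intervals $J$. So
$M=\sup|\eps|/\{\ell(\ell+d)\}$ satisfies $EM^2\le C\sum_{j\ge0}(1+j)^{-2}$.

(c) Since $\ip{\eps\circ T^{-1}}{g}=\ip{\eps}{(g\circ T)T'}$, conditions (N2) and (N3)
give
\begin{equation}\label{eq:cond}
E\big(\ip{\eps\circ T^{-1}}{g}^2\mid T\big)\le L\eta^2\|g\|^2 .
\end{equation}
The value $W(T(x))$ is a convex combination of averages over bins within $2\ell$ of
$T(x)$. By \eqref{eq:slope}, these averages of $\phi\circ T^{-1}$ are within
$C\ell\{\ell+d(x)\}$ of $\phi(x)$. By \eqref{eq:cond}, each bin average of
$\eps\circ T^{-1}$ has conditional second moment at most $C\eta^2/\ell=C\ell^4$. Each
set $\{j\ell\le d<(j+1)\ell\}$ involves a bounded number of bins. Sum as in (b),
conditionally on $T$, and add $C|\xi|$ to $M$.
\end{proof}

We write $U\preceq a$ if $E(|U|\wedge1)\le Ca$. For random functions, $|U|$ means the
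sup-norm. We use the following rule for ratios. Suppose that a numerator and a
denominator deviate by $\preceq a$ from deterministic quantities, the first bounded
and the second bounded away from zero. Then the ratio deviates by $\preceq a$, since
the denominator falls below half its target with probability at most $Ca$.

We also use a standard maximal inequality. Let $(\omega_i,g_i)$ be i.i.d., where
$\omega_i\ge0$ and $g_i$ is a random nondecreasing function with values in $[0,1]$.
Then
\begin{equation}\label{eq:max}
E\sup_u\Big|\frac1n\sum_i\omega_ig_i(u)-E\{\omega_1g_1(u)\}\Big|
\le C\,(E\omega_1^2/n)^{1/2}.
\end{equation}
Indeed, the maps $(\omega,g)\mapsto\omega g(u)$ have nested subgraphs. They thus form
a VC class with envelope $\omega$, and \eqref{eq:max} follows from Theorems 2.6.7 and
2.14.1 of \cite{VW}. The same holds for nonincreasing $g_i$. In our applications the
supremum can be taken over rational $u$.

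\subsection{Upper Bounds}

We treat three cases together. In each, Steps 1 and 2 are applied to i.i.d.\ copies
of a curve $W$ with $W\circ T=\xi\phi+\eps^*$. We define a random variable $B$ and a
number $\beta$ with $EB^2\le C\beta^2$.
\begin{itemize}
\item[(i)] $W=\widetilde X$, $B=\|\eps\|_\infty+\max_{0<j<k}M_{c_j}$, and $\beta=\delta$.
Here we use $\|\eps\|_\infty\le|\eps(c_1)|+M_{c_1}$.
\item[(ii)] $W=\widetilde X$, $B=2\ell(|\xi|+M)$, and $\beta=\ell$, with $\ell,M$ from
Lemma \ref{lem:noise}(b).
\item[(iii)] $W$ is the smoothed curve, and $B,\beta$ are as in (ii), with $\ell,M$
from Lemma \ref{lem:noise}(c).
\end{itemize}
The losses are bounded, so we may suppose that $\beta$ is small. In all cases
$\|\eps^*\|_\infty\le B$. On the event $G=\{B<A_0|\xi|\}$, the function
$e=\eps^*/\xi$ satisfies \eqref{eq:A} with $A=B/|\xi|$. Off $G$ we have $|\xi|\le CB$.

Put $v=S(\phi)$, $S=S(W)$ and $p=q_{W\circ T}$. Lemma \ref{lem:det},
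\eqref{eq:equiv} and the Lipschitz property of $S$ give, both on and off $G$,
\begin{equation}\label{eq:basic}
q_W=T\circ p,\qquad |\xi|\,\|p-q_\phi\|_\infty\le CB,\qquad
\big|S-v|\xi|\big|\le CB .
\end{equation}

\begin{proof}[Proof of the warp bounds in Theorems \ref{thm:smooth} and \ref{thm:rough}]
By \eqref{eq:basic}, uniformly on $[0,k]$,
\[
S^2=v^2\xi^2+O(|\xi|B+B^2),\qquad
S^2q_W=v^2\xi^2\,T\circ q_\phi+O(|\xi|B+B^2).
\]
The remainders have mean $O(\beta)$, and $E(\xi^2\,T\circ q_\phi)=E(\xi^2)q_\phi$ by
(N2). Hence \eqref{eq:max} gives
$D:=\|\widehat Q-q_\phi\|_\infty\preceq n^{-1/2}+\beta$.

For $u=\widehat Q^-(x)$ we have $\widehat Q(u-)\le x\le\widehat Q(u+)$, with the
conventions $\widehat Q(0-)=0$ and $\widehat Q(k+)=1$. Since $q_\phi$ is continuous,
$|q_\phi(u)-x|\le D$. Thus
\[
\|\widehat T_i-T_i\|_\infty\le L\big(\|p_i-q_\phi\|_\infty+D\big).
\]
Multiplying by $|\xi_i|\wedge1$, and using \eqref{eq:basic} and $D\le1$, gives
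$R_T\le C(n^{-1/2}+\beta)$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{thm:smooth}]
Part (a) is Lemma \ref{lem:noise}(a). It remains to bound $R_\phi$ in case (i). Put
$\varrho=n^{-1/2}+\delta^2$. For $u\in[0,k]$, write $x=q_\phi(u)$, $p=p(u)$, $q=q_W(u)$
and $y=y_W(u)$. Define
\[
m_2=E(\one_GS^2),\qquad m_1=E(\one_GS|\xi|),\qquad
a(u)=m_2^{-1}E\{\one_GS^2(p-x)\}.
\]
By \eqref{eq:basic}, $m_1\asymp m_2\asymp1$, $m_2/v=m_1+O(\delta)$ and
$\|a\|_\infty\le C\delta$.

The variables $\one_G$, $S$ and $p$ are functions of $(\xi,\eps)$. So (N2) gives the
exact identity
\[
E(\one_GS^2q)=E\{\one_GS^2T(p)\}=E(\one_GS^2p)=m_2\{x+a(u)\}.
\]
Both $S^2$ and $S|y|$ are at most $C\xi^2$ on $G$, and at most $CB^2$ off $G$. We apply
\eqref{eq:max} to $q_W$, and a variance bound to the $k+1$ values that determine
$y_W$. This gives
\begin{equation}\label{eq:lln}
\widehat Q-q_\phi-a\preceq\varrho,\qquad \widehat Y-E(\one_GSy_W)\preceq\varrho .
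\end{equation}

On $G$ we have $y=|\xi|\phi(p)+\sgn(\xi)\eps(p)$. Consider the first term. On $G$, both
$S|\xi|(p-x)^2$ and $S\,\big|S-v|\xi|\big|\,|p-x|$ are at most $CB^2$. Since $\phi'$ is
Lipschitz,
\begin{align*}
E\{\one_GS|\xi|\phi(p)\}
&=m_1\phi(x)+\phi'(x)\,v^{-1}E\{\one_GS^2(p-x)\}+O(\delta^2)\\
&=m_1\{\phi(x)+\phi'(x)a(u)\}+O(\delta^2)
=m_1\phi(x+a(u))+O(\delta^2).
\end{align*}
For the second term, on $G$ we have $S\sgn(\xi)=v\xi+O(B)$, $|\eps(p)|\le B$ and
$|\xi|\,|\eps(p)-\eps(x)|\le CBM_x$. Also $E\{\xi\eps(x)\}=0$, by (N1) and dominated
convergence. Hence
\[
E\{\one_GS\sgn(\xi)\eps(p)\}=vE\{\one_G\xi\eps(x)\}+O(\delta^2)
=-vE\{\one_{G^c}\xi\eps(x)\}+O(\delta^2)=O(\delta^2).
\]
These bounds are uniform in $u$. With \eqref{eq:lln} they show that
$\widehat Y-m_1\phi\circ\widehat Q\preceq\varrho$.

Finally, let $z\in[0,1]$ and $u=\widehat Q^-(z)$. The point $z$ lies between
$\widehat Q(u-)$ and $\widehat Q(u+)$, which differ by at most $2D$. So $\phi(z)$ is
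within $CD^2$ of a convex combination of the two values $\phi(\widehat Q(u\pm))$. As
$\widehat Y$ is continuous,
\[
\|\widehat Y\circ\widehat Q^--m_1\phi\|_\infty
\le\|\widehat Y-m_1\phi\circ\widehat Q\|_\infty+CD^2 .
\]
By \eqref{eq:lln} and $\|a\|_\infty\le C\delta$, we have $D^2\preceq\varrho$.
Normalising gives $\widehat\phi-\phi\preceq\varrho$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{thm:rough}]
We work in case (iii), with the rescaling $\phi(c_{j_*})=\sigma_*$. This changes only
constants. Put $\varrho=n^{-1/2}+\ell^2$. We first show that
$\Delta(\phi)\preceq\varrho$, and then that this controls the minimiser.

\emph{1. Landmark values.} Let $t_0,\dots,t_k$ be the landmarks of $W$. On $G$ we have
$|e(c_j)|\le CA^2$ at each turning point. So Lemma \ref{lem:det} gives
\[
|t_j-T(c_j)|\le CA,\qquad W(t_j)=\xi\{\phi(c_j)+O(A^2)\}\quad(0<j<k).
\]
In particular, $\widehat\xi=\xi\{1+O(A^2)\}$ on $G$. Off $G$, both $|\xi|$ and
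$\|W\|_\infty$ are $O(B)$. Consequently,
\begin{equation}\label{eq:weights}
\widehat\xi^2=\one_G\xi^2+O(B^2).
\end{equation}
Moreover, $\widehat\xi W(t_j)-\widehat\xi^2\phi(c_j)$ is $O(B^2)$ for $0<j<k$, and
$O(|\xi|B+B^2)$ for $j\in\{0,k\}$. Averaging, with the Cauchy--Schwarz inequality for
the two endpoints, shows that both sums in $\Delta(\phi)$ are $\preceq\varrho$.

\emph{2. Crossing times.} Fix $(j,r,y)$ admissible for $\phi$. Write $H$ for the
statistic $H_{ijr}(y)$ of one curve, and $x_j$ for $x_j^\phi$. We claim that
\begin{equation}\label{eq:bias}
E(\one_G\xi^2H)=E(\xi^2)\,x_j(y)+O(\ell^2/r).
\end{equation}

Put $\lambda=\ell r$, $g(z)=\Gamma((-1)^{j-1}(y-z)/\lambda)$, $f=\phi\circ T^{-1}$ and
$J=T([c_{j-1},c_j])$. The bins have width $b\asymp\ell^2/r$, and $b\le\ell$. Let $F$ and
$N$ be the step functions of bin averages of $f$ and $\eps\circ T^{-1}$. By
\eqref{eq:cond},
\begin{equation}\label{eq:N}
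E\{N(t)^2\mid T\}\le C\eta^2/b\le C\ell^3r .
\end{equation}
On $G$, put $\nu=N/\xi$ and $Z=W^r/\widehat\xi=(\xi/\widehat\xi)(F+\nu)$. Then
$|Z-F-\nu|\le CA^2(1+|\nu|)$.

Admissibility implies $d(x_j(y))\ge r/C$. Each value $F(t)$ is a value of $f$ in the
same bin. So \eqref{eq:growth} gives
\begin{equation}\label{eq:occ}
\mathrm{Leb}\{t\in J:|F(t)-y|\le z\}\le Cz/r+4b\le Cz/r\qquad(z\ge\lambda).
\end{equation}
With $m(t)=\lambda+|F(t)-y|$, it follows that
\begin{equation}\label{eq:int}
\int_Jm^{-2}\le C/(\lambda r),\qquad \int_J|g'(F)|\le C/r .
\end{equation}

First we replace the limits of integration. Put $H^0=T(c_{j-1})+\int_Jg(Z)$. With
oriented integrals,
\[
H-H^0=\int_{T(c_{j-1})}^{t_{j-1}}\{1-g(Z)\}+\int_{T(c_j)}^{t_j}g(Z).
\]
An end of the lap equal to $0$ or $1$ contributes nothing. Let $\kappa$ be a small
constant. If $A>\kappa r$, then $|H-H^0|\le CA\le CA^2/r$. If $A\le\kappa r$, the
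integrals run over parts of the set $J'$ of points within $C\kappa r$ of $T(c)$, where
$c$ is a turning end of the lap. There $|F-\phi(c)|\le C(\kappa r+b)^2$. For $\kappa$
small and $K$ large, this quantity, $CA^2$ and $\lambda$ are each at most $r^2/4$. By
admissibility the integrands then vanish unless $|\nu|\ge r^2/4$. In both cases,
\begin{equation}\label{eq:limits}
|H-H^0|\le CA^2/r+Cr^{-4}\int_{J'}\nu^2 .
\end{equation}
The set $J'$ depends only on $T$, and has length $O(r)$.

Next we linearise. Pointwise,
\begin{equation}\label{eq:lin}
|g(Z)-g(F)-g'(F)\nu|\le\frac{C\nu^2}{m^2}
+C\Big(1\wedge\frac{A^2}{\lambda}\Big)\one\{|F-y|\le C(\lambda+A^2)\}.
\end{equation}
If $|\nu|>m/4$, this follows from $0\le g\le1$ and $|g'(F)|\le C/m$. Suppose
$|\nu|\le m/4$. Recall that $g'$ is supported within $\lambda$ of $y$. Hence
$|g''|\le C/m^2$ between $F$ and $F+\nu$, and Taylor's formula gives the first term.
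The second term bounds $|g(Z)-g(F+\nu)|$, because $|Z-F-\nu|\le CA^2$. By
\eqref{eq:occ}, the integral of the second term over $J$ is at most $CA^2/r$.

The function $g\circ f$ has total variation at most $k$, so
$\int_J|g(F)-g(f)|\le kb$. Define
\[
H^*=T(c_{j-1})+\int_Jg(f)=\int_{-1}^1T\big(x_j(y+\lambda z)\big)\Gamma'(z)\,dz,
\qquad \Lambda=\int_Jg'(F)N .
\]
Combining \eqref{eq:N} and \eqref{eq:int}--\eqref{eq:lin}, and using $r\ge\ell$, we get
\[
E\big\{\one_G|\xi^2H-\xi^2H^*-\xi\Lambda|\big\}
\le C\Big(b+\frac{EB^2}{r}+\frac{\ell^3r}{\lambda r}+\frac{\ell^3r^2}{r^4}\Big)
\le\frac{C\ell^2}{r}.
\]

Given $T$, the variable $\Lambda$ is a bounded linear functional of $\eps$. Thus
$E(\xi\Lambda)=0$ by (N1) and (N2). Minkowski's inequality, \eqref{eq:N} and
\eqref{eq:int} give $E\Lambda^2\le C\ell^3/r\le C\ell^2$. Hence
\[
|E(\one_G\xi\Lambda)|=|E(\one_{G^c}\xi\Lambda)|\le CE(B|\Lambda|)\le C\ell^2 .
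\]
On $[y-\lambda,y+\lambda]$, the derivative $x_j'$ is Lipschitz with constant $Cr^{-3}$.
By (N2) and the symmetry of $\Gamma'$,
\[
E(\xi^2H^*)=E(\xi^2)\,x_j(y)+O(\lambda^2r^{-3}).
\]
Since $\lambda^2r^{-3}=\ell^2/r$ and $E(\one_{G^c}\xi^2)\le C\ell^2$, this proves
\eqref{eq:bias}.

For fixed $(j,r)$, the statistic $H$ is monotone in $y$ and takes values in $[0,1]$.
Apply \eqref{eq:max} with weights $\one_G\xi^2$, multiply by $r$, and sum over $j$ and
dyadic $r$. The total is $O(n^{-1/2})$. With \eqref{eq:weights} and \eqref{eq:bias},
this gives $\Delta(\phi)\preceq\varrho$.

\emph{3. Inversion.} Let $\chi$ be the minimiser in Step $3^*$, and put
$U=\ell^2+\Delta(\phi)$. Then $\Delta(\chi)\le U$ and $U\preceq\varrho$. We show that
$\|\chi-\phi\|_\infty\le CU$, and may suppose that $U$ is small.

The turning values of $\chi$ and $\phi$ differ by at most $2U$, and their endpoint
values by at most $2\sqrt U$. Let $x$ lie in lap $j$ of $\phi$, at distance at least
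$K'\sqrt U$ from both its ends, where $K'$ is a large constant. By \eqref{eq:growth},
there is a dyadic $r\asymp d(x)$ such that $(j,r,\phi(x))$ is admissible for both
templates. The point $x'=x_j^\chi(\phi(x))$ therefore satisfies
$|x'-x|\le2U/r\le C\sqrt U$. Moreover,
\[
|\chi(x')-\phi(x')|=|\phi(x)-\phi(x')|\le C\{d(x)+|x-x'|\}\,|x-x'|\le CU .
\]

Thus every subinterval of $[0,1]$ of length $C\sqrt U$ contains a point where
$|\chi-\phi|\le CU$. Given $t\in[0,1]$, choose two such points within $O(\sqrt U)$ of
$t$, at mutual distance $\asymp\sqrt U$. The derivative of $\chi-\phi$ is Lipschitz, so
comparison with its chord through these points gives $|\chi(t)-\phi(t)|\le CU$.
Normalising to unit norm yields $R_\phi\le C\varrho=C(n^{-1/2}+\eta^{4/5})$.
\end{proof}

\end{document}
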